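# Sharp Score-Accuracy Requirements for Fokker–Planck Local Intrinsic Dimension Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** FLIPD reads the local intrinsic dimension of data from the score of a diffusion model. For data on a $d$-dimensional manifold in $\mathbb R^D$, Seo, Jeong and Kim (2026) showed that the exact empirical denoising score matching (DSM) solution estimates the FLIPD field at the minimax rate $(n\sigma^d)^{-1}$. They left learned scores open. We determine how far their guarantee extends. Consider scores that solve the Fokker–Planck equation down to zero noise and have excess DSM loss at most $\varepsilon$. Under truncated squared loss, and on a polynomial range of scales, their worst-case risk has order $1\wedge[(n\sigma^d)^{-1}+\varepsilon\{D+\log(1/\varepsilon)\}]$, with constants independent of $D$. If the equation is solved only down to the level $\sigma\sqrt\theta$, the Kullback–Leibler training error is amplified by the sharp factor $(1+\theta D)(1-\theta)^{-D/2}$. In particular, an error exponentially small in $D$ can make FLIPD negative on the whole manifold.

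## 1 Introduction

High-dimensional data often have few local degrees of freedom, and the *local intrinsic dimension* (LID) counts them. One way to measure it is to add Gaussian noise and record how fast the density changes with the noise level (Tempczyk et al., 2022). The smoothed densities $P_\sigma=P*\mathcal N(0,\sigma^2I_D)$ obey the Fokker–Planck equation $\partial_\sigma P_\sigma=\sigma\Delta P_\sigma$, so this rate can be computed from a score model $s$. The result is the FLIPD statistic of Kamkari et al. (2024),

$$T[s](x)=D+\sigma^2\{\operatorname{div}s(x)+\|s(x)\|^2\}.\tag{1}$$

For the true score on a $d$-dimensional manifold, it tends to $d$ as $\sigma\to0$ (Leung et al., 2025).

Seo, Jeong and Kim (2026), cited below as SJK, proved that its bias is $O(\sigma^2)$ and that its minimax estimation risk is $(n\sigma^d)^{-1}$. Their estimator minimizes the empirical DSM loss exactly. They name the treatment of learned scores as an open direction. It presents two obstacles:

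1. DSM controls the values of $s$, whereas (1) involves its divergence.
2. DSM probes points at distance about $\sigma\sqrt{D-d}$ from the manifold, whereas (1) is evaluated on the manifold.

The first obstacle has been studied under the noisy law. Yakovlev et al. (2025) bound the Jacobian error of smooth score networks. For Gaussian mixtures, differentiation costs only logarithmic factors (Jiang and Zhang, 2009; Chen and Wu, 2026). The FLIPD inequality of Yeats et al. (2025) also concerns noisy points. At clean points, Osada (2026) argues informally that score errors accumulate over the normal directions, and observes failures in high codimension. We know of no sharp bound at clean points. We therefore ask:

> *How accurately must a score be learned for FLIPD to be accurate on the data?*

### 1.1 Contributions

- **Transfer inequality.** For scores of Gaussian convolutions, excess loss $\varepsilon$ gives FLIPD risk $\lesssim\varepsilon\{D+\log(1/\varepsilon)\}$, up to a high power of $\sigma$ (Theorem 1). Nothing is assumed about the support or tails of the model, or about its divergence error.
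- **Matching lower bound.** Both $D$ and the logarithm are necessary, for every distribution in the model of SJK (Theorem 2).
- **Exact optimization tolerance.** On the scales of Theorem 3, the rate of SJK holds for all such $\varepsilon$-minimizers of empirical DSM if and only if
$$\varepsilon\lesssim\{n\sigma^d(D+\log n)\}^{-1}.$$
- **Exponential cost of early stopping.** Theorem 4 gives the sharp amplification factor for models that stop at a noise level $\sigma_{\min}$. It is bounded when $\sigma_{\min}\lesssim\sigma/\sqrt D$, and exponential in $D\sigma_{\min}^2/\sigma^2$ beyond that point.

## 2 Main Results

This section defines the model and states the four theorems. Appendices A and B contain the tools, and Appendices C–F contain the proofs.

### 2.1 Statistical Models

We use the model of SJK. Fix $1\le d<D$, $\alpha>2$ and $\beta\ge\lceil\alpha\rceil+1$, and put $p=\lceil\beta\rceil-1$. Let $\mathcal M\subset\mathbb R^D$ be a compact connected $d$-dimensional submanifold without boundary, with reach at least $\tau$. Around each $a\in\mathcal M$ it has a chart

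$$\Psi_a(v)=a+v+N_a(v),\qquad v\in T_a\mathcal M,\quad\|v\|<(4L_{\mathcal M})^{-1}.$$

Here $N_a$ is normal-valued, $N_a(0)=0$ and $\nabla N_a(0)=0$. Its derivatives of orders $2,\dots,p$, and the $(\beta-p)$-Hölder seminorm of the last, are bounded by $L_{\mathcal M}\ge1$. The data law is $P=f\,\mathrm{vol}_{\mathcal M}$, where $0<c_-\le f\le c_+$ and each $f\circ\Psi_a$ has $\alpha$-Hölder norm at most $L_f$.

All constants, including $\sigma_0$, $n_0$ and those in $\lesssim$, may depend on $d,\alpha,\beta,\tau,L_{\mathcal M},c_\pm,L_f$. **They do not depend on $D$ unless we say so.** Throughout, $0<\sigma\le\sigma_0$, with $\sigma_0$ sufficiently small.

A probability measure $\Pi$ on $\mathcal M$ is *regular* if

$$A^{-1}\sigma^d\le\Pi(B(a,\sigma))\le A\sigma^d\qquad\text{for all }a\in\mathcal M.$$

Here $A$ is a fixed large constant, on which other constants may depend. The law $P$ is regular. So is the empirical law $\widehat P_n$, with high probability, when $n\sigma^d\gg\log n$.

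### 2.2 Score Classes and Losses

For a probability measure $Q$ on $\mathbb R^D$, write $Q_r$ for $Q*\mathcal N(0,r^2I_D)$ and for its density. Let

$$\mathcal S=\{\nabla\log Q_\sigma:\ Q\text{ any probability measure on }\mathbb R^D\}.$$

These are the scores of Fokker–Planck flows started at zero noise. The class contains the estimator of SJK, Gaussian-kernel denoisers with arbitrary centres and weights, and the smoothed law of any generator. Direct differentiation gives

$$T_\sigma(x;Q):=T[\nabla\log Q_\sigma](x)=\frac{\int\|y-x\|^2e^{-\|y-x\|^2/2\sigma^2}\,dQ(y)}{\sigma^2\int e^{-\|y-x\|^2/2\sigma^2}\,dQ(y)}.\tag{2}$$

For $X\sim\Pi$ and an independent standard Gaussian $Z$, the DSM loss is $\mathbb E\|\sigma s(X+\sigma Z)+Z\|^2$. Its excess over the minimum is (Vincent, 2011)

$$\mathcal E(s;\Pi)=\sigma^2\int\|s-\nabla\log\Pi_\sigma\|^2\,d\Pi_\sigma.$$

We measure the FLIPD error by

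$$\mathcal R(s;\Pi)=\int_{\mathcal M}1\wedge|T[s](x)-T_\sigma(x;\Pi)|^2\,dP(x).$$

We truncate because an error of size one already changes the reported dimension. SJK instead clip $T[s]$ to $[0,D+1]$. For small $\sigma$, their loss lies between $\mathcal R(s;P)/4$ and $(D+1)^2\mathcal R(s;P)$. Thus our lower bounds apply to their loss, and so do our upper bounds when, as in SJK, constants may depend on $D$.

### 2.3 Transfer Inequality

**Theorem 1 (Transfer inequality).** *Let $\Pi$ be regular and $0<\varepsilon\le1$. Every $s\in\mathcal S$ with $\mathcal E(s;\Pi)\le\varepsilon$ satisfies*

$$\mathcal R(s;\Pi)\lesssim\varepsilon\{D+\log(1/\varepsilon)\}+\sigma^{4\beta-4}.$$

*For any $b\ge2$, the remainder can be replaced by $\sigma^{4b-4}$ if the constant may depend on $D$ and $b$.*

Since $\beta\ge4$, the remainder is at most $\sigma^{12}$. This is far below the bound $O(\sigma^4)$ on the squared bias.

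### 2.4 Matching Lower Bound

**Theorem 2 (Lower bound).** *For every $P$ in the model and every $0<\varepsilon\le1$, some $s\in\mathcal S$ satisfies $\mathcal E(s;P)\le\varepsilon$ and*

$$\mathcal R(s;P)\gtrsim1\wedge\varepsilon\Big\{D+\log\frac1{\varepsilon\vee\sigma}\Big\}.$$

The two theorems match for $\sigma^{4\beta-4}\le\varepsilon\le1$. The factor $D$ comes from a slightly blurred model, which quantifies the mechanism described by Osada (2026). The logarithm comes from a density that oscillates along the manifold.

### 2.5 Approximate Empirical DSM

Let $\mathfrak W_{n,\sigma}(\varepsilon)$ be the supremum of $\mathbb E\,\mathcal R(\widetilde s;P)$ over measurable choices $\widetilde s\in\mathcal S$, based on $n$ i.i.d. observations, with $\mathcal E(\widetilde s;\widehat P_n)\le\varepsilon$. It is the best guarantee that follows from optimizing the loss to accuracy $\varepsilon$.

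**Theorem 3 (Risk of approximate minimizers).** *For every $P$ in the model, $n\ge n_0$, $0<\varepsilon\le1$ and $n^{-1/(2\alpha+d)}\le\sigma\le n^{-1/(4\beta-4+d)}$,*

$$\mathfrak W_{n,\sigma}(\varepsilon)\asymp1\wedge\Big[\frac1{n\sigma^d}+\varepsilon\{D+\log(1/\varepsilon)\}\Big].$$

*For any $\omega>0$, the upper limit on $\sigma$ can be replaced by $n^{-\omega}$ if the constants may depend on $D$ and $\omega$.*

This yields the tolerance stated in Section 1.1. In particular, the natural tolerance $\varepsilon=(n\sigma^d)^{-1}$ is too loose: even for fixed $D$, it loses a factor $\log n$ in the worst case.

### 2.6 Early Stopping

Diffusion models are usually trained only above some level $\sigma_{\min}=\sigma\sqrt\theta$. Suppose that the model has law $Q$ at that level and follows the Fokker–Planck equation exactly afterwards. Its score at level $\sigma$ is

$$s_Q=\nabla\log Q_{\sigma\sqrt{1-\theta}}.$$

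We measure its training error by $\mathcal K(Q)=\mathrm{KL}(P_{\sigma_{\min}}\|Q)$. By the de Bruijn identity, this corresponds to the excess DSM loss integrated against $dr/r$ over all levels $r>\sigma_{\min}$ (Verdú, 2010; Song et al., 2021). Our proofs do not use that identity.

**Theorem 4 (Sharp amplification).** *Let $0<\theta\le1/2$ and $\mathfrak A=(1+\theta D)(1-\theta)^{-D/2}$.*

1. *Every $Q$ satisfies $\mathcal R(s_Q;P)\lesssim\mathfrak A\,\mathcal K(Q)$.*
2. *For every $\varepsilon\ge\sigma^d/\mathfrak A$, some $Q$ satisfies $\mathcal K(Q)\le\varepsilon$ and $\mathcal R(s_Q;P)\gtrsim1\wedge\mathfrak A\varepsilon$.*
3. *There are constants $c,C_0>0$ such that, if $\theta D\ge C_0$, some $Q$ satisfies*
$$\mathcal K(Q)+\mathcal E(s_Q;P)\lesssim D(1-\theta)^{D/2},\qquad\sup_{x\in\mathcal M}T[s_Q](x)\le-c\,\theta D.$$

By part 3, Theorem 1 fails by an exponential factor once $\mathcal S$ is enlarged to flows started at $\sigma/2$.

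## 3 Conclusion

The guarantee of SJK extends to learned scores that solve the Fokker–Planck equation down to zero noise, at the exact price $D+\log(1/\varepsilon)$. For flows started at a fixed fraction of $\sigma$, the price is exponential in $D$. A training error that is only polynomially small in $D$ therefore cannot certify FLIPD over any class containing such flows.

We have not optimized the dependence on $d$. When $\varepsilon$ is smaller than every power of $\sigma$, we determine the transfer risk only up to a power of $\log(1/\varepsilon)$, for fixed $D$ (Remark C.3). The exact power in that regime remains open.

# Appendix

## A Preliminaries

The letter $Z$ denotes a standard Gaussian vector in the space at hand. For a measure $\mu$ in the variable $u$, write

$$\mu(\Phi)=\int\Phi\,d\mu,\qquad L_\mu(z)=\mu(e^{\langle z,u\rangle}),\qquad\mu_z=e^{\langle z,u\rangle}\mu/L_\mu(z).$$

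The function $\log L_\mu$ is convex, with gradient $\mu_z(u)$.

We use three standard facts (Boucheron et al., 2013):

- The Poincaré inequality: $\operatorname{Var}g(Z)\le\mathbb E\|\nabla g(Z)\|^2$.
- Concentration: $\mathbb P\{g(Z)>\mathbb Eg(Z)+t\}\le e^{-t^2/2}$ for 1-Lipschitz $g$.
- Dudley's bound: $\mathbb E\sup_{v\in S}\langle Z,v\rangle\lesssim\int_0^\infty\sqrt{\log\operatorname{cov}(S,t)}\,dt$, where $\operatorname{cov}$ is the covering number.

If $a_0\gtrsim1$, $|a_2|\lesssim1$ and $a_0'>0$, then

$$1\wedge|a_2'/a_0'-a_2/a_0|\lesssim|a_0'-a_0|+|a_2'-a_2|.\tag{A.1}$$

To see this, separate the cases $a_0'\ge a_0/2$ and $a_0'<a_0/2$.

## B Local Geometry and Dimension-Free Localization

Put $r_0=\frac12\min\{\tau,(4L_{\mathcal M})^{-1}\}$. Parts 1 and 2 below repeat Proposition B.2 of SJK, with constants free of $D$. The idea in part 4, that noise acts along a manifold only through its intrinsic complexity, is used for diffusion models by Azangulov et al. (2024).

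**Lemma B.1.** *Fix $a\in\mathcal M$.*

1. *The set $\mathcal M\cap B(a,r_0)$ lies in the image of $\Psi_a$, and $\|\nabla N_a\|\le1/4$. In this chart, $P$ has density $f(a)\{1+O(\|v\|)\}$, which is also $\asymp1$.*
2. *$P(B(a,r))\gtrsim r^d$ for $r\le r_0$, and $P(B(y,r))\lesssim r^d$ for all $y\in\mathbb R^D$ and $r>0$. For $t\le r\wedge r_0$, the sets $\mathcal M$ and $\mathcal M\cap B(a,r)$ have $t$-nets of sizes $O(t^{-d})$ and $O((r/t)^d)$.*
3. *With $b=\beta$ and $K=\binom{d+p}d$, there is a subspace $V\supset T_a\mathcal M$ of dimension at most $K$ such that, for all $y\in\mathcal M$,*
$$\operatorname{dist}(y-a,T_a\mathcal M)\lesssim\|y-a\|^2,\qquad\operatorname{dist}(y-a,V)\lesssim\|y-a\|^b.$$
*The same holds for every $b$ with $K=D$ and $V=\mathbb R^D$.*
4. *The seminorm $\Gamma(z)=\sup_{y\in\mathcal M\setminus\{a\}}|\langle z,y-a\rangle|/\|y-a\|$ satisfies $\Gamma(z)\le\|z\|$ and $\mathbb Ee^{\Gamma(Z)^2/4}\lesssim1$.*

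*Proof.* Federer (1959, Theorem 4.18) gives $\operatorname{dist}(y-y',T_{y'}\mathcal M)\le\|y-y'\|^2/2\tau$ for $y,y'\in\mathcal M$. Also $\|\nabla N_a(v)\|\le L_{\mathcal M}\|v\|\le1/4$.

Given $y\in\mathcal M\cap B(a,r_0)$, let $v$ be the tangent component of $y-a$, and let $y'=\Psi_a(v)$. Then $y-y'\perp T_a\mathcal M$, so its distance to $T_{y'}\mathcal M$ is at least $\|y-y'\|/2$. Since $\|y-y'\|\le5r_0/4<\tau$, Federer's inequality forces $y=y'$. The area formula now gives part 1 and the volume bounds. A packing argument gives the nets.

For part 3, let $V$ be spanned by $T_a\mathcal M$ and the ranges of $\nabla^jN_a(0)$ for $2\le j\le p$. Taylor's formula gives the second bound when $\|y-a\|\le r_0$. Otherwise it is trivial.

For part 4, consider the directions $(y-a)/\|y-a\|$ and let $t\le r_0$. If $\|y-a\|\le t$, the direction is within $O(t)$ of the unit ball of $T_a\mathcal M$. Otherwise, moving $y$ to a $t^2$-net of $\mathcal M$ changes the direction by at most $2t$. Hence $O(t^{-2d})$ balls of radius $O(t)$ cover these directions and their negatives. Dudley's bound gives $\mathbb E\Gamma(Z)\lesssim1$, and concentration completes the proof. ∎

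Fix a regular $\Pi$ and a base point $a\in\mathcal M$. The *local measure* $\mu$ is defined by

$$\mu(\Phi)=\sigma^{-d}\int\Phi(u)e^{-\|u\|^2/2}\,d\Pi(y),\qquad u=(y-a)/\sigma.$$

On its support, $|\langle z,u\rangle|\le\Gamma(z)\|u\|$. If $\nu$ is any positive multiple of the measure built in the same way from $Q$, then

$$\sigma\nabla\log Q_\sigma(a+\sigma z)=\nabla\log L_\nu(z)-z,\qquad T_\sigma(a+\sigma z;Q)=\nu_z(\|u-z\|^2).\tag{B.1}$$

**Lemma B.2.** *For $\lambda\ge0$, $z\in\mathbb R^D$ and each fixed $j\ge0$,*

$$\mu(e^{\lambda\|u\|+\|u\|^2/8})\lesssim e^{\lambda^2},\qquad L_\mu(z)\gtrsim e^{-\Gamma(z)},\qquad\mu_z(\|u\|^j)\lesssim(1+\Gamma(z))^j.$$

*Proof.* Regularity and the nets give $\Pi(B(a,r))\lesssim r^d$ for $r\ge\sigma$. Since $\lambda\|u\|\le\lambda^2+\|u\|^2/4$, summing over shells proves the first bound. Restricting to $\|u\|\le1$ proves the second. Together they give

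$$\mu_z(e^{\|u\|^2/8})\lesssim e^{\Gamma(z)^2+\Gamma(z)}.\tag{B.2}$$

Integrating the resulting tail bound proves the third. ∎

## C Proof of Theorem 1

We first work in a space of bounded dimension. We then reduce to that case by freezing the noise in the remaining directions.

### C.1 A Trace Inequality for Laplace Transforms

**Lemma C.1.** *Let $V=V_1\oplus V_2$ be an orthogonal sum of dimension at most $K$, and write $u=(u_1,u_2)$. Let $\mu,\nu$ be nonzero positive measures on $V$ with finite Laplace transforms. Put $g=\log(L_\nu/L_\mu)$ and $F=L_\nu-L_\mu$. Suppose that, for an integer $J\ge1$ and $0<\delta\le e^{-512}$,*

$$\mu(e^{\|u\|^2/8})\le B,\qquad\mu(\|u_2\|^{2J}e^{\|u\|^2/8})\le\zeta,\qquad\mathbb E(g^2+\|\nabla g\|^2)(Z)\le\delta^2.$$

*Then, with constants depending only on $K,J,B$, we have $\nu(e^{4\|u\|})\lesssim1$ and*

$$\int_{\|z_1\|\le1}\ \sup_{\|z_2\|\le1}\ \max_{0\le j\le2}\|\nabla^jF(z_1,z_2)\|^2\,dz_1\lesssim\delta^2\log(1/\delta)+\zeta^2.$$

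*Proof.* Put $\ell=\log(1/\delta)$ and $\rho=\sqrt{2\ell}\ge32$.

*Step 1: truncation of $\nu$.* The first hypothesis gives $L_\mu(z)\le Be^{2\|z\|^2}$. A change of measure and Cauchy–Schwarz give $\mathbb E|g(z+Z)|\le\delta e^{\|z\|^2/2}\le1$ for $\|z\|\le\rho$. For these $z$, convexity yields

$$\log L_\nu(z)\le\mathbb E\log L_\nu(z+Z)\le C+2\|z\|^2.$$

Using a $1/2$-net of the unit sphere of $V$, we obtain

$$(\mu+\nu)(e^{\lambda\|u\|})\lesssim e^{8\lambda^2},\qquad0\le\lambda\le\rho/2.\tag{C.1}$$

This proves the first assertion. It also gives $\nu\{\|u\|>r\}\lesssim e^{-r^2/32}$ for $r\le8\rho$.

Let $\bar\nu$ be the restriction of $\nu$ to $\{\|u\|\le8\rho\}$. Put $\xi=\bar\nu-\mu$ and $\bar F=L_{\bar\nu}-L_\mu$. Then $|\xi|(e^{\|u\|^2/64})\lesssim1$. For $\|z\|\le\rho/16$ and $j\le2$,

$$\|\nabla^j(F-\bar F)(z)\|\le\int_{\|u\|>8\rho}e^{\rho\|u\|/8}\,d\nu\le e^{-3\rho^2}\nu(e^{\rho\|u\|/2})\lesssim\delta^2.\tag{C.2}$$

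It therefore suffices to prove the second assertion for $\bar F$.

*Step 2: first derivatives.* We have $|F|\le|g|\max(L_\mu,L_\nu)$ and

$$\nabla F=L_\nu\nabla g+(e^g-1)\nabla L_\mu=L_\mu\nabla g+(1-e^{-g})\nabla L_\nu.$$

Use the first expression where $g\le0$ and the second where $g>0$. By (C.1),

$$|F|+\|\nabla F\|\lesssim(|g|+\|\nabla g\|)e^{16\|z\|^2},\qquad\|z\|\le\rho/16.$$

For all $z$, the moment bound on $|\xi|$ gives $|\bar F|+\|\nabla\bar F\|\lesssim e^{32\|z\|^2}$.

Let $\kappa=1/100$ and $G(z)=\bar F(\kappa z)$. The density of $\kappa Z$ is proportional to $e^{-5000\|z\|^2}$. We integrate separately inside and outside the ball of radius $\rho/16$, using (C.2) inside. The outside contributes $O(e^{-\rho^2})=O(\delta^2)$, so

$$\mathbb E(G^2+\|\nabla G\|^2)(Z)\lesssim\delta^2.$$

*Step 3: second derivatives.* This step uses polynomial truncation, as in Chen and Wu (2026). Let $G_j$ be the degree-$j$ Hermite component of $G$. The Hermite generating function gives

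$$\sum_j2^j\,\mathbb EG_j^2=\iint e^{2\kappa^2\langle u,u'\rangle+\kappa^2(\|u\|^2+\|u'\|^2)/2}\,d\xi(u)\,d\xi(u')\lesssim1.$$

Consequently,

$$\mathbb E\|\nabla^2G\|_{\rm HS}^2=\sum_jj(j-1)\mathbb EG_j^2\le10\ell\,\mathbb E\|\nabla G\|^2+C\sup_{j>10\ell}j^22^{-j}\lesssim\ell\delta^2.$$

*Step 4: the trace.* Let $Z_2$ be standard Gaussian in $V_2$, and let $H_\gamma$ be the Hermite polynomial with multi-index $\gamma$. Define

$$F_\gamma(z_1)=\xi\big(e^{\langle z_1,u_1\rangle}u_2^\gamma e^{\kappa^2\|u_2\|^2/2}\big)=\kappa^{-|\gamma|}\,\mathbb E[\bar F(z_1,\kappa Z_2)H_\gamma(Z_2)].$$

Let $\Phi=\sum_{|\gamma|\le2J}\sum_{j\le2}\|\nabla^jF_\gamma\|$. Cauchy–Schwarz and Steps 2 and 3 give $\int_{\|z_1\|\le1}\Phi^2\lesssim\ell\delta^2$.

Each partial derivative of $\bar F$ of order at most two has the form

$$\xi\big(u_1^{\gamma_1}e^{\langle z_1,u_1\rangle}h(u_2)e^{\kappa^2\|u_2\|^2/2}\big),\qquad h(u_2)=u_2^{\gamma_2}e^{\langle z_2,u_2\rangle-\kappa^2\|u_2\|^2/2}.$$

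The derivatives of $h$ up to order $2J$ are bounded on $V_2$, uniformly in $\|z_2\|\le1$. So $h$ is a polynomial of degree less than $2J$ with bounded coefficients, plus a remainder $O(\|u_2\|^{2J})$. The polynomial contributes $O(\Phi(z_1))$. The remainder contributes at most a constant times

$$(\bar\nu+\mu)\big((1+\|u_1\|^2)e^{\langle z_1,u_1\rangle}\|u_2\|^{2J}e^{\kappa^2\|u_2\|^2/2}\big).$$

Now write $\bar\nu+\mu=\xi+2\mu$. The $\xi$-integral is a fixed linear combination of the functions $(1+\Delta)F_\gamma$ with $|\gamma|=2J$, so it is $O(\Phi(z_1))$. The $\mu$-integral is $O(\zeta)$. Squaring and integrating over $z_1$ completes the proof. ∎

### C.2 Reduction to Bounded Dimension

**Proposition C.2.** *Let $\Pi$ be regular and $a\in\mathcal M$, and let $(V,K,b)$ be as in Lemma B.1(3). For any $Q$, set*

$$\delta^2=\delta(a)^2=\sigma^2\,\mathbb E\|(\nabla\log Q_\sigma-\nabla\log\Pi_\sigma)(a+\sigma Z)\|^2.$$

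*Then, with constants that also depend on $K$ and $b$,*

$$\sigma^{-d}\int_{B(a,\sigma)}1\wedge|T_\sigma(x;Q)-T_\sigma(x;\Pi)|^2\,dP(x)\lesssim\delta^2\{D+\log(1+\delta^{-2})\}+\sigma^{4b-4}.$$

*Proof.* The left side is bounded, and it vanishes if $\delta=0$. We may therefore assume that $\delta>0$ and that

$$\eta:=\sqrt D\,\delta+\sigma^{2b-2}$$

is smaller than a suitable constant. Let $\mu,\nu$ be the local measures of $\Pi,Q$. Scale $\nu$ so that $g=\log(L_\nu/L_\mu)$ satisfies $\mathbb Eg(Z)=0$. This is possible because $g$ grows at most quadratically. By (B.1) and the Poincaré inequality, $\mathbb E(g^2+\|\nabla g\|^2)(Z)\le2\delta^2$.

Put $F=L_\nu-L_\mu$, $V_1=T_a\mathcal M$ and $V_2=V\cap V_1^\perp$. Write $u=u_V+u_\perp$, where $u_V=(u_1,u_2)\in V$. On the support of $\mu$,

$$\|u_2\|\lesssim\sigma\|u\|^2,\qquad\|u_\perp\|\lesssim\sigma^{b-1}\|u\|^b.$$

*Step 1: freezing the normal noise.* Let $Z_V$ and $W$ be independent standard Gaussians in $V$ and $V^\perp$. Jensen's inequality gives $\mathbb E\Gamma(W)\le\mathbb E\Gamma(Z)\lesssim1$. By Markov's inequality and Lemma B.2, there is a set $\mathcal G$ of values of $W$, of probability at least $1/2$, on which

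$$\sum_\pm\mathbb E_{Z_V}(g^2+\|\nabla g\|^2)(Z_V\pm W)\lesssim\delta^2,\qquad\|W\|^2\lesssim D,$$

$$\Gamma(W)\lesssim1,\qquad\mu(\langle W,u\rangle^2e^{\|u\|^2/8})\lesssim\sigma^{2b-2}.$$

For $W\in\mathcal G$, let $\mu^\pm$ and $\nu^\pm$ be the projections onto $V$ of $e^{\pm\langle W,u\rangle}\mu$ and $e^{\pm\langle W,u\rangle}\nu$. Their Laplace transforms are $L_\mu(\cdot\pm W)$ and $L_\nu(\cdot\pm W)$. By Lemma B.2, each pair satisfies Lemma C.1 with $B\lesssim1$, $J=\lceil b\rceil$, $\zeta\lesssim\sigma^{2J}$, and $C\delta$ in place of $\delta$. In particular, since $\cosh\ge1$,

$$(\mu+\nu)(e^{2\|u_V\|})\lesssim1.\tag{C.3}$$

*Step 2: the model has little mass away from $V$.* Let $\varphi(t)=t\sinh t\ge0$. For $z\in V$,

$$2(\nu-\mu)\big(\varphi(\langle W,u\rangle)e^{\langle z,u\rangle}\big)=\langle W,\nabla F(z+W)-\nabla F(z-W)\rangle.\tag{C.4}$$

If $\|z\|\le4$, then $L_\nu$, $L_\mu$ and $\nabla\log L_\mu$ are bounded at $z\pm W$, by Lemmas C.1 and B.2. The identity $\nabla F=L_\nu\nabla g+F\nabla\log L_\mu$ thus gives $\|\nabla F\|\lesssim|g|+\|\nabla g\|$ at these points.

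Integrate (C.4) over $\{z\in V:\|z\|\le4\}$. The right side contributes $O(\sqrt D\,\delta)$. The integral of $e^{\langle z,u\rangle}$ lies between $ce^{2\|u_V\|}$ and $Ce^{4\|u\|}$. Moreover, $\varphi(\langle W,u\rangle)\le\langle W,u\rangle^2e^{\Gamma(W)\|u\|}$ on the support of $\mu$. Hence

$$(\mu+\nu)\big(\varphi(\langle W,u\rangle)e^{2\|u_V\|}\big)\lesssim\eta\qquad\text{for every }W\in\mathcal G.\tag{C.5}$$

For fixed $u$, the event $\{W\in\mathcal G,\ |\langle W,u\rangle|\ge\|u_\perp\|/4\}$ has probability at least $1/4$. Averaging (C.5) over $\mathcal G$ therefore gives

$$(\mu+\nu)\big(\|u_\perp\|^2e^{\|u_\perp\|/8+2\|u_V\|}\big)\lesssim\eta.\tag{C.6}$$

*Step 3: returning to clean points.* Fix one $W\in\mathcal G$. Let $x=a+\sigma z\in\mathcal M$ with $\|z\|\le1$. Then $\|z_\perp\|^2\lesssim\eta$, so $\|z_\perp\|\le1/16$. For $j\in\{0,2\}$, put

$$\Phi_j(u)=\|u-z\|^je^{\langle z,u\rangle},\qquad\Phi_j^V(u)=\|u_V-z_V\|^je^{\langle z_V,u_V\rangle}.$$

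The inequalities $|e^t-1|\le|t|e^{|t|}$ and $0\le\cosh t-1\le\varphi(t)$ give

$$|\Phi_j-\Phi_j^V\cosh\langle W,u\rangle|\lesssim e^{2\|u_V\|}\big\{\|z_\perp\|^2+\|u_\perp\|^2e^{\|u_\perp\|/8}+\varphi(\langle W,u\rangle)\big\}.$$

By (C.3), (C.5) and (C.6),

$$|(\nu-\mu)(\Phi_j)|\lesssim\eta+\sum_\pm|(\nu^\pm-\mu^\pm)(\Phi_j^V)|.$$

Each term of the sum is bounded by a constant times the derivatives of $L_{\nu^\pm}-L_{\mu^\pm}$ of order at most two at $z_V$.

By (B.1), the two FLIPD values are $\nu(\Phi_2)/\nu(\Phi_0)$ and $\mu(\Phi_2)/\mu(\Phi_0)$. Lemma B.2 gives $\mu(\Phi_0)\gtrsim1$ and $\mu(\Phi_2)\lesssim1$, so (A.1) applies. Finally, under $\sigma^{-d}P$ restricted to $B(a,\sigma)$, the coordinate $z_1$ has bounded density. Squaring, integrating and applying Lemma C.1 proves the claim. ∎

### C.3 Main Proof of Theorem 1

Write $s=\nabla\log Q_\sigma$, and integrate Proposition C.2 over $a\sim\Pi$. By Fubini's theorem and regularity, the left side is at least $A^{-1}\mathcal R(s;\Pi)$. On the right, $\int\delta(a)^2\,d\Pi(a)=\mathcal E(s;\Pi)\le\varepsilon$. Apply Jensen's inequality to the increasing concave function $t\log(1+1/t)$. The two choices of $V$ in Lemma B.1(3) give the two assertions. ∎

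**Remark C.3.** For fixed $D$, there is also a bound without remainder. Take $V=\mathbb R^D$. Step 3 of Lemma C.1 equally gives $\mathbb E\|\nabla^iG\|^2\lesssim\ell^{i-1}\delta^2$ for each fixed $i\ge1$. Sobolev embedding with $i=\lfloor D/2\rfloor+3$ then replaces Step 4. Integrating over $a$, separately where $\delta(a)\le\varepsilon$ and where $\delta(a)>\varepsilon$, gives

$$\mathcal R(s;\Pi)\le C_D\,\varepsilon\log^{D/2+2}(e/\varepsilon).$$

## D Proof of Theorem 2

We give both constructions for a general regular $\Pi$, so that they also apply to $\widehat P_n$.

### D.1 A Blurred Model

**Lemma D.1.** *There is a constant $D_0$ such that, if $D\ge D_0$ and $0<\varepsilon\le1$, some $s\in\mathcal S$ satisfies $\mathcal E(s;\Pi)\le\varepsilon$ and $\mathcal R(s;\Pi)\gtrsim1\wedge\varepsilon D$.*

*Proof.* The measure $\Pi$ is regular, with a larger constant, at every scale $r\in[\sigma,2\sigma]$. Put $M_r(y)=y+r^2\nabla\log\Pi_r(y)$. Let $\mu$ be the local measure at scale $r$, and write $y=a+rz$. Differentiating at fixed $y$ gives

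$$\partial_rM_r(y)=\operatorname{Cov}_{\mu_z}(u,\|u\|^2-2\langle z,u\rangle),\qquad r\partial_rT_r(a;\Pi)=\operatorname{Var}_{\mu_0}(\|u\|^2)-2T_r(a;\Pi).$$

By Lemma B.2, these are $O((1+\Gamma(z))^3)$ and $O(1)$.

For $0<t\le1$, take $r=\sigma\sqrt{1+t}$ and $s=\nabla\log\Pi_r\in\mathcal S$. Then

$$\sigma(s-\nabla\log\Pi_\sigma)=\frac{M_r-M_\sigma}{\sigma(1+t)}-\frac t{1+t}\,\sigma\nabla\log\Pi_\sigma.$$

By Lemma B.1(4), the first term has norm $O(t)$ in $L^2(\Pi_\sigma)$. Since $\sigma\nabla\log\Pi_\sigma(X+\sigma Z)$ is a conditional expectation of $-Z$, the second has norm at most $t\sqrt D$. Thus $\mathcal E(s;\Pi)\le C_1Dt^2$ for some $C_1\ge1$. On $\mathcal M$,

$$T[s]-T_\sigma(\cdot;\Pi)=\frac{tD+T_r(\cdot;\Pi)}{1+t}-T_\sigma(\cdot;\Pi)\ge\frac{t(D-C)}2\ge\frac{tD}4$$

for $D\ge D_0$. Choose $t^2=\varepsilon/(C_1D)$. ∎

### D.2 An Oscillating Model

Fix $x_0\in\mathcal M$, a unit vector $\mathbf e\in T_{x_0}\mathcal M$, and $k\ge1$. Define

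$$\chi(y)=(1-\|y-x_0\|/r_0)_+,\qquad\psi(y)=\chi(y)e^{ik\langle\mathbf e,y\rangle/\sigma},\qquad\psi_a(u)=\psi(a+\sigma u).$$

Let $k_a$ be the length of the projection of $k\mathbf e$ onto $T_a\mathcal M$. By Lemma B.1(1), $k/2\le k_a\le k$ wherever $\chi(a)>0$. Therefore

$$I:=\int\chi(a)^2k_a^2e^{-k_a^2}\,dP(a)\gtrsim e^{-k^2}.$$

With $\mu$ the local measure of $\Pi$ at $a$, put

$$\mathsf S_\Pi(a,z)=\operatorname{Cov}_{\mu_z}(u,\psi_a),\qquad\mathsf F_\Pi(a)=\operatorname{Cov}_{\mu_0}(\|u\|^2,\psi_a).$$

For $0<t\le1/2$, let $dQ\propto(1+t\operatorname{Re}\psi)\,d\Pi$ and $s=\nabla\log Q_\sigma$. By (B.1), the scaled score error at $a+\sigma z$ and the FLIPD error at $a$ are

$$\frac{t\operatorname{Re}\mathsf S_\Pi(a,z)}{1+t\operatorname{Re}\mu_z(\psi_a)}\qquad\text{and}\qquad\frac{t\operatorname{Re}\mathsf F_\Pi(a)}{1+t\operatorname{Re}\mu_0(\psi_a)}.$$

The same holds with imaginary parts. Since $\mathsf F_\Pi$ is bounded, one of the two choices satisfies

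$$\mathcal E(s;\Pi)\le4t^2\int\mathbb E\|\mathsf S_\Pi(a,Z)\|^2\,d\Pi(a),\qquad\mathcal R(s;\Pi)\gtrsim t^2\int|\mathsf F_\Pi|^2\,dP.\tag{D.1}$$

We will need the following two estimates, for a small number $\eta$:

$$\int\mathbb E\|\mathsf S_\Pi(a,Z)\|^2\,d\Pi(a)\le C(I+\eta),\qquad\int|\mathsf F_\Pi|^2\,dP\ge ck^2I-C\eta.\tag{D.2}$$

**Lemma D.2.** *Let $\Pi=P$, $\eta=\sigma$ and $k^2\le\log(1/\sigma)$. The second estimate in (D.2) holds. The first holds if $D\le\log(1/\sigma)$.*

*Proof.* Put $R=\sigma^{-1/10}$, so that $R\ge k$, and let $\|z\|\le R$. Consider the part of the rescaled chart lying over $\{v\in T_a\mathcal M:\|v\|\le5R\}$. There,

$$\|u-v\|\lesssim\sigma R^2,\qquad|\psi_a(u)-\psi(a)e^{ik\langle\mathbf e,v\rangle}|\lesssim\sigma R^3.$$

On this part, the density of $e^{\langle z,u\rangle}\mu$ in the variable $v$ is

$$f(a)e^{\langle z,v\rangle-\|v\|^2/2}\{1+O(\sigma R^3)\}.$$

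The rest of the support has $\|u\|>5R$. By (B.2), it contributes $O(e^{-R^2})$ to $\mu_z(1+\|u\|^2)$. The Gaussian law on $T_a\mathcal M$ with density proportional to $e^{\langle z,v\rangle-\|v\|^2/2}$ obeys the same tail bound. We may thus compute both covariances under this Gaussian, with error $O(\sigma R^5)=O(\sqrt\sigma)$. This gives

$$\|\mathsf S_P(a,z)\|=\chi(a)k_ae^{-k_a^2/2}+O(\sqrt\sigma),\qquad|\mathsf F_P(a)|=\chi(a)k_a^2e^{-k_a^2/2}+O(\sqrt\sigma).$$

The second estimate follows. For the first, Lemma B.2 gives $\|\mathsf S_P(a,z)\|\lesssim1+\|z\|$ for all $z$, and

$$\mathbb E[(1+\|Z\|)^2;\|Z\|>R]\lesssim e^{-R^2/8}\,\mathbb Ee^{\|Z\|^2/4}=2^{D/2}e^{-R^2/8}\lesssim\sigma.\qquad∎$$

**Proposition D.3.** *Let $0<\varepsilon\le1$ and $\sigma\le\eta\le\eta_0$, where $\eta_0$ is a small constant. Put $k^2=1\vee\frac12\log\frac1{\varepsilon\vee\eta}$. Suppose that $D>\log(1/\sigma)$ or that (D.2) holds. Then some $s\in\mathcal S$ satisfies $\mathcal E(s;\Pi)\le\varepsilon$ and*

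$$\mathcal R(s;\Pi)\gtrsim1\wedge\varepsilon\Big\{D+\log\frac1{\varepsilon\vee\eta}\Big\}.$$

*Proof.* If $D>\log(1/\sigma)$, then $D\ge D_0$ and $D$ dominates the logarithm, so Lemma D.1 suffices.

Otherwise, $I\gtrsim e^{-k^2}\gtrsim\sqrt{\varepsilon\vee\eta}$, so both terms involving $\eta$ in (D.2) can be absorbed. Take $t^2=c_1\varepsilon/I$ with $c_1$ small. Then $t\le1/2$, and (D.1) gives $\mathcal E(s;\Pi)\le\varepsilon$ and $\mathcal R(s;\Pi)\gtrsim\varepsilon k^2$. This suffices if $D<D_0$. If $D\ge D_0$, take whichever of the oscillating and blurred models has the larger risk. ∎

### D.3 Main Proof of Theorem 2

Apply Proposition D.3 with $\Pi=P$ and $\eta=\sigma$. Lemma D.2 verifies its hypothesis. ∎

## E Proof of Theorem 3

Put $m=n\sigma^d$. The assumed range gives $n^{2\alpha/(2\alpha+d)}\le m\le n$ and $\sigma^{4\beta-4}\le1/m$.

Let $\Omega_n$ be the event that $\widehat P_n$ is regular. Apply binomial Chernoff bounds to the balls of radii $\sigma/2$ and $2\sigma$ centred on a $\sigma/2$-net of $\mathcal M$. For $n\ge n_0$, this gives

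$$\mathbb P(\Omega_n^c)\le C\sigma^{-d}e^{-cm}\le1/n.$$

Let $\mu,\widehat\mu$ be the local measures of $P,\widehat P_n$ at $a$. Suppose that $\|\Phi(u)\|\le1+\|u\|^2$ and $\Gamma(z)\le\lambda$. Independence and Lemma B.2 give

$$\mathbb E\|(\widehat\mu-\mu)(\Phi e^{\langle z,u\rangle})\|^2\lesssim m^{-1}\mu(e^{2\lambda\|u\|})\lesssim e^{4\lambda^2}/m.\tag{E.1}$$

The final bound also holds conditionally on $X_i$ when $a=X_i$, since conditioning adds a bias $O(e^{\lambda^2}/m)$.

### E.1 Auxiliary Lemmas

The upper bound in the next lemma is Theorem 5 of SJK, adapted to the truncated loss.

**Lemma E.1.** *The exact minimizer $\widehat s=\nabla\log(\widehat P_n)_\sigma$ satisfies $\mathbb E\mathcal R(\widehat s;P)\asymp1/m$.*

*Proof.* The upper bound follows from (A.1) and (E.1) with $z=0$.

For the lower bound, let $T=T_\sigma(a;P)$. The error at $a$ equals $\widehat\mu(\|u\|^2-T)/\widehat\mu(1)$. Its numerator is $m^{-1}$ times a sum of $n$ bounded, centred i.i.d. variables. Their variance is $\asymp\sigma^d$. Indeed, $P$ gives mass $\gtrsim\sigma^d$ to both $\{\|u\|\le1\}$ and $\{2\le\|u\|\le3\}$, and $|\|u\|^2-T|\ge1$ on one of these sets.

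The numerator thus has second moment $\asymp m^{-1}$ and fourth moment $O(m^{-2})$. By the Paley–Zygmund inequality, its modulus is $\gtrsim m^{-1/2}$ with probability bounded below. The denominator is bounded on $\Omega_n$. ∎

**Lemma E.2.** *Let $\eta=\sigma\vee m^{-1/30}$, and suppose that $D\vee k^2\le\log(1/\sigma)$. With probability at least $1/2$, the measure $\Pi=\widehat P_n$ is regular and satisfies (D.2).*

*Proof.* Work on $\Omega_n$. If $\Gamma(z)\le\lambda$, Lemma B.2 bounds $L_\mu(z)$ and $L_{\widehat\mu}(z)$ below by $ce^{-\lambda}$. It also bounds the moments of $\mu_z$ and $\widehat\mu_z$ by polynomials in $\lambda$. Hence (E.1) gives

$$\mathbb E\big[\mathbf 1_{\Omega_n}\|(\mathsf S_{\widehat P_n}-\mathsf S_P)(a,z)\|^2\big]\lesssim e^{5\lambda^2}/m,\qquad\mathbb E\big[\mathbf 1_{\Omega_n}|(\mathsf F_{\widehat P_n}-\mathsf F_P)(a)|^2\big]\lesssim1/m.$$

For all $z$, both $\mathsf S_{\widehat P_n}$ and $\mathsf S_P$ are $O(1+\Gamma(z))$. By Lemma B.1(4), the event $\Gamma(Z)>\lambda$ therefore contributes $O(e^{-\lambda^2/5})$ to their mean squared difference. Choosing $\lambda^2=\frac16\log m$, we obtain

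$$\mathbb E\Big[\mathbf 1_{\Omega_n}\int\mathbb E_Z\|(\mathsf S_{\widehat P_n}-\mathsf S_P)(a,Z)\|^2\,d\widehat P_n(a)\Big]\lesssim m^{-1/30}.$$

By Lemma D.2, the variable $\int\mathbb E_Z\|\mathsf S_P\|^2\,d\widehat P_n$ has expectation $O(I+\sigma)$, and $\int|\mathsf F_P|^2\,dP\ge ck^2I-C\sigma$. Markov's inequality and the triangle inequality now give (D.2). ∎

### E.2 Main Proof of Theorem 3

Since $1\wedge|x-y|$ is a metric, every $s$ satisfies

$$\tfrac12\mathcal R(s;\widehat P_n)-\mathcal R(\widehat s;P)\le\mathcal R(s;P)\le2\mathcal R(s;\widehat P_n)+2\mathcal R(\widehat s;P).\tag{E.2}$$

The upper bound follows from Theorem 1 on $\Omega_n$, Lemma E.1, and the bound $\mathcal R\le1$.

For the lower bound, choosing $\widetilde s=\widehat s$ gives $\mathfrak W_{n,\sigma}(\varepsilon)\gtrsim1/m$. By Lemma E.2, Proposition D.3 applies to $\widehat P_n$ with $\eta=\sigma\vee m^{-1/30}$ on an event of probability at least $1/2$. Use its model on that event and $\widehat s$ elsewhere. Then (E.2) gives

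$$\mathfrak W_{n,\sigma}(\varepsilon)\ge c\Big[1\wedge\varepsilon\Big\{D+\log\frac1{\varepsilon\vee\eta}\Big\}\Big]-\frac Cm.$$

A convex combination of the two lower bounds turns $-C/m$ into $+c/m$.

Finally, $\log(1/\eta)\asymp\log n$. If $\varepsilon\ge n^{-2}$, then $\log\frac1{\varepsilon\vee\eta}\asymp\log\frac1\varepsilon$. Otherwise, $\varepsilon\log(1/\varepsilon)\le\sqrt\varepsilon\le1/m$. This proves the first assertion. For the second, use Theorem 1 with $b$ so large that $(4b-4+d)\omega\ge1$. ∎

## F Proof of Theorem 4

Put $\rho=1-\theta$ and $P'=P_{\sigma\sqrt\theta}$. For $x\in\mathcal M$, define

$$k_x(y)=\frac{\rho^{-D/2}e^{-\|y-x\|^2/2\rho\sigma^2}}{\int e^{-\|y'-x\|^2/2\sigma^2}\,dP(y')},\qquad g_x(y)=\frac{\|y-x\|^2}{\rho^2\sigma^2}-\frac{\theta D}\rho-T_\sigma(x;P).$$

The denominator of $k_x$ is $\asymp\sigma^d$. Since $T[\nabla\log q]=D+\sigma^2\Delta q/q$, differentiating the Gaussian kernel gives

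$$T[s_Q](x)-T_\sigma(x;P)=\frac{Q(k_xg_x)}{Q(k_x)},\qquad P'(k_x)=1,\qquad P'(k_xg_x)=0.\tag{F.1}$$

### F.1 Upper Bound

Let $\mu$ be the local measure of $P$ at $x$. Gaussian conditioning shows that, under the probability measure $k_xP'$, the vector $(y-x)/\sigma$ has the law of $\rho U+\sqrt{\theta\rho}\,Z$. Here $U\sim\mu_0$ is independent of $Z$. Hence

$$P'(k_xg_x^2)=\operatorname{Var}\|U+\sqrt{\theta/\rho}\,Z\|^2\lesssim1+\theta^2D\le1+\theta D.$$

Let $p',q$ be densities of $P',Q$ with respect to a common measure, and put $h=\sqrt q-\sqrt{p'}$. Then $\int h^2\le\mathcal K(Q)$ and $q=p'+2h\sqrt{p'}+h^2$. Define

$$H(x)=\int k_x\,(1+\theta D+|g_x|)\,h^2.$$

Cauchy–Schwarz gives

$$Q(k_x)\ge1-2\sqrt{H(x)},\qquad|Q(k_xg_x)|\lesssim\sqrt{H(x)}+H(x).$$

Separating the cases $H(x)\le1/16$ and $H(x)>1/16$, we obtain $1\wedge|T[s_Q](x)-T_\sigma(x;P)|^2\lesssim H(x)$.

By Lemma B.1(2), for every $y\in\mathbb R^D$,

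$$\int k_x(y)\{1+\theta D+|g_x(y)|\}\,dP(x)\lesssim\mathfrak A.$$

Fubini's theorem gives $\int H\,dP\lesssim\mathfrak A\,\mathcal K(Q)$, which proves part 1.

### F.2 Lower Bounds

Let $\theta D\ge C_0$, with $C_0$ large. For $0<w\le1/2$ and a set $E$ with $P(E)>0$, take

$$Q=(1-w)P'+wP(\cdot\mid E).$$

Then $\mathcal K(Q)\le-\log(1-w)\le2w$.

Suppose that $x\in\mathcal M$ and $B(x,\sigma)\subset E$. The second component contributes $\lambda\gtrsim w\rho^{-D/2}/P(E)$ to $Q(k_x)$. By Lemma B.1(2), its $k_x$-weighted mean of $g_x$ is at most $C-\theta D\le-\theta D/2$. Thus (F.1) gives

$$T[s_Q](x)-T_\sigma(x;P)\le-\frac\lambda{1+\lambda}\cdot\frac{\theta D}2.\tag{F.2}$$

*Part 2.* By decreasing $\varepsilon$, we may assume that $\sigma^d\le\mathfrak A\varepsilon\le1$. If $\theta D\ge C_0$, choose

$$w=\varepsilon/2,\qquad r=\sigma\vee r_0(\mathfrak A\varepsilon)^{1/d},\qquad E=B(x_0,2r).$$

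Then $P(E)\lesssim\mathfrak A\varepsilon$, so $\lambda\gtrsim1/(\theta D)$. By (F.2), the error has modulus $\gtrsim1$ on $\mathcal M\cap B(x_0,r)$. This set has probability $\gtrsim\mathfrak A\varepsilon$.

If $\theta D<C_0$, then $\mathfrak A\lesssim1$. Let $Q^\circ$ be the oscillating model of Section D.2 with $\Pi=P$, $k=1$ and $t^2=\varepsilon/4$. Put $Q=Q^\circ_{\sigma\sqrt\theta}$. Data processing and the inequalities $y-y^2\le\log(1+y)\le y$ for $|y|\le1/2$ give

$$\mathcal K(Q)\le\mathrm{KL}(P\|Q^\circ)\le t^2.$$

By (D.1) and the second estimate of Lemma D.2, $\mathcal R(s_Q;P)\gtrsim\varepsilon$.

*Part 3.* Choose $E=\mathbb R^D$ and $w=\rho^{D/2}$. Then $\lambda\gtrsim1$, and (F.2) gives $T[s_Q]\le-c\,\theta D$ on $\mathcal M$ when $C_0$ is large.

Put $r=\sigma\sqrt\rho$ and $\pi=wP_r/\{(1-w)P_\sigma+wP_r\}$. Then

$$s_Q-\nabla\log P_\sigma=\pi\,(\nabla\log P_r-\nabla\log P_\sigma),\qquad\pi^2P_\sigma\le2wP_r.$$

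By (B.1) and Lemma B.2, both scores on the right have norm $O((1+\|Z\|)/\sigma)$ at $a+rZ$, for every $a\in\mathcal M$. Therefore $\mathcal E(s_Q;P)\lesssim wD$. Together with $\mathcal K(Q)\le2w$, this proves part 3. ∎
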